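\documentclass{article}
\usepackage{amssymb,amsthm,amsmath}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Def}{Definition}[section]
\newtheorem{Lem}{Lemma}[section]
\newtheorem{Pro}{Proposition}[section]
\newtheorem{Cor}{Corollary}[section]
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\one}{{\bf 1}}
\begin{document}
\title{Slow Convergence Theorem for Continuous-Time Linear Programming
Problems with Constant Coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Wu's proof of strong duality in continuous-time linear programming uses
discretized and perturbed problems. We determine how slowly their optimal
solutions can converge when the coefficients are constant and satisfy Wu's
assumptions, and the original problem has a unique optimal solution. For every
sequence decreasing to zero, there is such a problem, of size bounded by an
absolute constant, for which the convergence is slower than that sequence. This
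holds for the perturbed problems and for all partitions satisfying Wu's mesh
condition. Rational coefficients suffice for every computable sequence. This is
best possible, since rational coefficients always admit a computable rate.
Similar examples are given for the discretized dual solutions, and for the
remainder after the first-order term of the discretized optimal value.
\end{abstract}

\section{Introduction}

In Wu \cite{wu14}, the strong duality theorem for problems with piecewise
continuous coefficients is reached through two approximations. The perturbed
problem relaxes each constraint by $\epsilon$. The discretized problem is a
finite linear program on a partition of $[0,T]$ into $N$ intervals of length
$O(1/N)$. The passage to the limit rests on weak compactness, which does not
estimate the error of the solutions. One may hope for an estimate at least in the
most favorable case of that theorem, where the coefficients are constant and the
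optimal solution is unique. The optimal values then converge with order $1/N$.
We settle the corresponding question for the solutions, taking $\epsilon$ of
order $1/N$.
\begin{itemize}
\item With real coefficients, the convergence can be arbitrarily slow. Given
$\omega(N)\downarrow 0$, there is a problem with an activity that is never used
by the optimal solution, although, for all large $N$, every discretized or
perturbed optimal solution uses a total amount at least $\omega(N)$ of it.
\item With rational coefficients, the limit is computability. The same lower
bound can be achieved for every computable $\omega$, for instance the reciprocal
of the inverse Ackermann function. Conversely, the error is always bounded by
some computable sequence tending to zero.
\end{itemize}
The numbers of variables and constraints are bounded independently of $\omega$.
It follows that no H\"older estimate bounds the distance to the optimal solution
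by the loss in objective value, even for a fixed rational problem. We also show
that the discretized dual solutions can converge just as slowly, and that
Richardson extrapolation need not raise the order of the optimal values. The
examples are specially constructed, and nothing is claimed about typical
coefficients.

Duality for these problems goes back to Tyndall \cite{tyn} and Levinson
\cite{lev}, whose assumptions were weakened by Grinold \cite{gri} and Schechter
\cite{sch}. Buie and Abrham \cite{bui} used discretization as a numerical method,
and Wu \cite{wu16} gave error bounds for the objective value. For finite linear
programs, the theorem of Hoffman \cite{hof} turns such a bound into a bound of
the same order for the solutions. Shindin and Weiss \cite{shi} found a finite
solution structure for another class of continuous programs with constant
coefficients. The closest results on rates that we know are in optimal control.
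Alt {\em et al.} \cite{alt12,alt18} and Felgenhauer \cite{fel} obtained linear or
H\"older rates for discretized controls, under assumptions on the switching
structure or on the growth of the objective. Time-dependent coefficients easily
destroy H\"older growth, as in the maximization of $-\int_0^1e^{-1/t}z(t)dt$
subject to $0\leq z\leq 1$. We know of no published example with constant
coefficients in which every H\"older rate fails.

The construction borrows three ideas. The first is the chattering of Fuller
\cite{ful}; see also Marchal \cite{mar} and Zelikin and Borisov \cite{zel}. The
second is the simulation of machines by piecewise linear maps, as in Koiran
{\em et al.} \cite{koi} and Siegelmann and Sontag \cite{sie}. The third is that
heavy discounting can make nonconvex dynamics optimal in a convex program, as in
Boldrin and Montrucchio \cite{bol}. We use chattering to perform infinitely many
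steps of a recurrence before time $T$. Every nonzero solution of the recurrence
is unbounded, which forces uniqueness. One of them grows very slowly, and the
approximating problems detect only its first $O(\log N)$ steps.

Section 2 states the problems and proves the upper bounds. Section 3 constructs
the recurrence. In Section 4, it is built into a continuous-time problem with a
unique optimal solution. Section 5 estimates the discretized and perturbed
versions of this problem. The slow convergence theorem is proved in Section 6.

\section{Formulation}

For a vector or matrix, $\|\cdot\|$ is the sum of the absolute values of the
entries and $|\cdot|_\infty$ is their maximum. We write $\one$ for a vector of
ones and $x_+=\max\{x,0\}$, taken entrywise. Functions that agree a.e. are
identified. Let
\[(If)(t)=\int_0^tf(s)ds,\qquad (I^*f)(t)=\int_t^Tf(s)ds,\qquad
\|{\bf f}\|_w=\max_{0\leq t\leq T}\|(I{\bf f})(t)\|.\]
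On bounded subsets of $L^\infty$, convergence in $\|\cdot\|_w$ is weak
convergence in $L^2$. Given ${\bf a}\in\mathbb{R}^q$, ${\bf c}\in\mathbb{R}^p$,
constant $p\times q$ matrices $B$ and $K$, and $\epsilon\geq 0$, we consider the
following problems in essentially bounded functions:
\begin{align*}
(\mathrm{CLP}_\epsilon)\quad&\max\int_0^T{\bf a}^\top{\bf z}\,dt
&&\mbox{subject to }B{\bf z}\leq{\bf c}+\epsilon\one+KI{\bf z},\quad
{\bf z}\geq{\bf 0},\\
(\mathrm{DCLP})\quad&\min\int_0^T{\bf c}^\top{\bf w}\,dt
&&\mbox{subject to }B^\top{\bf w}\geq{\bf a}+K^\top I^*{\bf w},\quad
{\bf w}\geq{\bf 0}.
\end{align*}
We write (CLP) for $(\mathrm{CLP}_0)$ and $M$ for its optimal value. The problem
is called {\em regular} if ${\bf c}$, $B$ and $K$ are nonnegative and $B$ has no
zero column. For constant coefficients, these are exactly the assumptions of
\cite[Theorem 5.1]{wu14}. Under them, all the above problems have optimal
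solutions, and (CLP) and (DCLP) have the same value \cite{tyn,lev,wu14}. The
problem is called {\em rational} if $T$ and all its coefficients are rational.

Let ${\cal P}=\{0=t_0<\cdots<t_N=T\}$ be a partition with mesh $h$. As in
\cite[Section 4]{wu14}, we fix $\kappa\geq 1$ and require
\begin{equation}\label{mesh}
h\leq\kappa T/N.
\end{equation}
For $t$ in the cell $[t_{k-1},t_k)$, put $\underline{t}=t_{k-1}$ and
$\overline{t}=t_k$, and define
\[(Jf)(t)=(If)(\underline{t}),\qquad (J^*f)(t)=(I^*f)(\overline{t}).\]
These operators are adjoint. If $f^{\cal P}$ is obtained by averaging $f$ over
each cell, then
\begin{equation}\label{J}
Jf^{\cal P}=Jf,\qquad |Jf-If|\leq h\|f\|_\infty,\qquad
0\leq Jf\leq If\mbox{ for }f\geq 0.
\end{equation}
The discretized problems $(\mathrm{LP}^{(N)})$ and $(\mathrm{DLP}^{(N)})$ of
\cite{wu14} are (CLP) and (DCLP) with $J,J^*$ in place of $I,I^*$, and with
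unknowns that are constant on each cell. Their common optimal value is denoted by
$M_{\cal P}$, or by $M_N$ when the cells are equal. To treat all problems
together, we put $\underline{t}=\overline{t}=t$, $J=I$ and $h=0$ when there is no
partition, and $\epsilon=0$ when there is one.

\begin{Def}{\em
An {\em approximate solution of level $N$} is an optimal solution either of
$(\mathrm{LP}^{(N)})$ for a partition satisfying (\ref{mesh}), or of
$(\mathrm{CLP}_\epsilon)$ with $1/N\leq\epsilon\leq 2/N$. A {\em rate} is a
nonincreasing positive sequence $\omega(N)$ tending to zero. It is
{\em computable} if its terms are rational and an algorithm computes $\omega(N)$
from $N$.
}\end{Def}

The letter $C$ denotes positive constants that may depend on the problem and on
$\kappa$, but not on $N$, ${\cal P}$ or $\epsilon$. The next lemma is the
truncation argument of \cite{lev} and \cite[Lemma 3.6]{wu14}.

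\begin{Lem}\label{trunc}
Suppose that the problem is regular. Let $\sigma$ be the least positive entry of
$B$, let $\nu\geq 2(\|{\bf a}\|+\|K\|)/\sigma$ be a positive integer, and let
$\rho$ solve $\rho=\nu(1+J^*\rho)$. Then $\nu\leq\rho\leq\nu e^{\nu T}$, and the
dual problem, discretized or not, has an optimal solution
${\bf w}\leq\frac12\rho\one$.
\end{Lem}
\begin{proof}
Either $\rho(t)=\nu e^{\nu(T-t)}$, or
$\rho=\nu\prod_{l>k}(1+\nu(t_l-t_{l-1}))$ on the $k$th cell. This gives the
bounds. In an optimal solution, replace each $w_i$ by $\min\{w_i,\rho/2\}$.
Neither the objective nor any right-hand side increases. If the left-hand side
of a constraint changes at time $t$, then it is still at least
$\sigma\rho/2\geq\|{\bf a}\|+\|K\|J^*\rho$, so the constraint still holds.
\end{proof}

Part (ii) below is an instance of the familiar principle that uniqueness and
compactness give an effective modulus; see Kohlenbach \cite{koh}.

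\begin{Thm}\label{upper}
For a regular problem, the following statements hold.
\begin{enumerate}
\item[{\em (i)}] Every feasible solution of $(\mathrm{LP}^{(N)})$ is feasible for
$(\mathrm{CLP})$, and $0\leq M-M_{\cal P}\leq Ch$.
\item[{\em (ii)}] If $(\mathrm{CLP})$ has a unique optimal solution ${\bf z}^*$,
then there is a rate $\omega$ such that
$\|{\bf z}-{\bf z}^*\|_w\leq\omega(N)$ for every approximate solution ${\bf z}$
of level $N$. If the problem is also rational, then $\omega$ can be taken
computable.
\end{enumerate}
\end{Thm}
\begin{proof}
The feasibility in part (i) follows from (\ref{J}). By adding the constraints and
applying Gronwall's lemma, the feasible solutions ${\bf z}$ of
$(\mathrm{CLP}_\epsilon)$ with $\epsilon\leq 2$ are uniformly bounded. Hence
${\bf z}^{\cal P}$ has the same objective value as ${\bf z}$ and satisfies
\begin{equation}\label{avg}
B{\bf z}^{\cal P}\leq{\bf c}+(\epsilon+Ch)\one+KJ{\bf z}^{\cal P},\qquad
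\|{\bf z}-{\bf z}^{\cal P}\|_w\leq Ch.
\end{equation}
Take $\epsilon=0$ and ${\bf z}$ optimal. Multiplying the first inequality by the
discretized dual solution of Lemma~\ref{trunc} and integrating gives
$M\leq M_{\cal P}+Ch$.

To prove part (ii), fix a large integer $C_0$. Let $S_n$ be the polytope of step
functions on $n$ equal cells that satisfy
\[{\bf 0}\leq{\bf z}\leq C_0\one,\qquad
B{\bf z}\leq{\bf c}+\frac{C_0}{n}\one+KJ{\bf z},\qquad
\int_0^T{\bf a}^\top{\bf z}\,dt\geq M_n-\frac{C_0}{n},\]
and let $D_n$ be its diameter in $\|\cdot\|_w$. By part (i) and (\ref{avg}),
$S_n$ contains the cell averages of ${\bf z}^*$ and of every approximate solution
of level $N\geq n$. The required inequality therefore holds with
\[\omega(N)=\min_{n\leq N}\left(D_n+C_0/n\right).\]
Any weak limit point of a sequence ${\bf z}_n\in S_n$ is feasible for (CLP) and
has value at least $M$, so it equals ${\bf z}^*$. Thus $D_n\to 0$. For a rational
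problem, $M_n$ and the vertices of $S_n$ are rational and can be computed from
$n$, and hence so can $D_n$.
\end{proof}

\section{Recurrence Problems}

For a square matrix $A$ and a vector $\bxi_0\geq{\bf 0}$, define
\begin{equation}\label{orbit}
\bxi_{n+1}=(A\bxi_n)_+,\qquad \Lambda_n=\max_{j\leq n}\|\bxi_j\|.
\end{equation}

\begin{Lem}\label{machine}
For every rate $\omega$, there are a rational matrix $A$, of size bounded by an
absolute constant, and a vector $\bxi_0\geq{\bf 0}$ such that
\[\Lambda_n\to\infty\quad\mbox{and}\quad\omega(n)\Lambda_n\to 0.\]
If $\omega$ is computable, then $\bxi_0$ can be taken rational.
\end{Lem}
\begin{proof}
Let $W(j)$ be the least $n$ with $\omega(n)\leq j^{-2}$. We shall make one entry
$k_n$ of $\bxi_n$ count the signals given before step $n$. There will be
infinitely many signals, and the $j$th will come no earlier than step $W(j)$.
Then $k_n\to\infty$ and $k_n\leq\omega(n)^{-1/2}$. All other entries will lie in
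$[0,2]$, which proves the lemma.

For a general rate, choose such signal times. Let $\chi_n$ be $1$ at these times
and $0$ otherwise, and put
\[\theta_n=2\sum_{j\geq n}\chi_j3^{n-j-1},\qquad
\bxi_n=\left(1,\ k_n,\ \theta_n,\ (3\theta_n-1)_+,\ (3\theta_n-2)_+\right).\]
We have $\theta_n\leq 1/3$ if $\chi_n=0$ and $\theta_n\geq 2/3$ if $\chi_n=1$.
Hence $\chi_n$ is the difference of the last two entries. Since
$k_{n+1}=k_n+\chi_n$ and $\theta_{n+1}=3\theta_n-2\chi_n$, this sequence has the
form (\ref{orbit}).

For a computable rate, we use a register machine. Its instructions either
increase a register and jump, or test a register for zero, decrease it if it is
positive, and jump according to the test. There is a universal machine of this
kind, which computes any computable function from an index of that function
(Minsky \cite{min}). Thus one fixed machine, started with an index of $W$ in a
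register, does the following for $j=1,2,\ldots$: it computes $W(j)$, counts the
result down to zero, and then executes a marked instruction once. This last
execution is the signal.

Represent a register containing $l$ by the number $2^{-l}$. For each instruction
$i$, let $e_i\in\{0,1\}$ indicate whether it is current, let $x_{(i)}$ represent
the register on which it acts, and put
\[\pi_i=(x_{(i)}+e_i-1)_+,\qquad \pi_i'=(2x_{(i)}+e_i-2)_+.\]
Then $\pi_i=e_ix_{(i)}$, while $\pi_i'$ indicates that $i$ is current and its
register is zero. An increasing instruction adds $-\pi_i/2$ to $x_{(i)}$ and
contributes $e_i$ to the next indicator of its successor. A testing instruction
adds $\pi_i-\pi_i'$ to $x_{(i)}$ and contributes $\pi_i'$ and $e_i-\pi_i'$ to the
next indicators of its two successors. Let $\bxi_n$ list $1$, $k_n$, the
represented registers and all $e_i,\pi_i,\pi_i'$ at step $n$. Each entry of
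$\bxi_{n+1}$ is then the positive part of a fixed rational linear function of
$\bxi_n$, and $\bxi_0$ is rational.
\end{proof}

The recurrence (\ref{orbit}) is not a convex constraint. We replace it by a
discounted linear program, its dual, and the requirement that they have no gap.

\begin{Pro}\label{loop}
Suppose that $\Lambda_n\to\infty$. There are matrices $E,F$ and a vector
${\bf b}$, whose sizes depend only on that of $A$ and which are rational when $A$
and $\bxi_0$ are, such that the system
\begin{equation}\label{rec}
E{\bf Z}_0=\mu{\bf b},\qquad E{\bf Z}_n=F{\bf Z}_{n-1}\quad(n\geq 1),\qquad
\mu\geq 0,\quad{\bf Z}_n\geq{\bf 0}
\end{equation}
has the following properties.
\begin{enumerate}
\item[{\em (i)}] Its only bounded solution is $\mu=0$, ${\bf Z}_n={\bf 0}$.
\item[{\em (ii)}] It has a solution with $\mu=1$ and
$\|{\bf Z}_n\|\leq C\Lambda_n$ for all $n$.
\end{enumerate}
\end{Pro}
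\begin{proof}
Choose a rational $\gamma>0$ with $\gamma\|A\|\leq 1/3$. Put $\iota_0=1$ and
$\iota_n=0$ for $n\geq 1$. Consider nonnegative scalars $m_n,\eta_n$ and
nonnegative vectors ${\bf x}_n,{\bf y}_n$, all zero for $n=-1$, such that, for
$n\geq 0$,
\begin{align}
&m_n\leq m_{n-1}+\iota_n\mu,\qquad
{\bf x}_n\geq A{\bf x}_{n-1}+\iota_n\mu\bxi_0,\label{r1}\\
&{\bf y}_n\leq 2m_n\one,\qquad
{\bf y}_{n-1}\leq m_n\one+\gamma A^\top{\bf y}_n,\label{r2}\\
&\eta_n+\one^\top{\bf x}_n-\gamma^{-1}\eta_{n-1}\leq
\min\left\{\bxi_0^\top{\bf y}_n,\ 2\iota_n\mu\|\bxi_0\|\right\}.\label{r3}
\end{align}
We regard (\ref{r3}) as two linear inequalities. Let ${\bf Z}_n$ consist of
$m_n,\eta_n,{\bf x}_n,{\bf y}_n$ and the slacks of the inequalities with index
$n$. This gives a system of the form (\ref{rec}).

To prove part (i), note that $m_n\leq\mu$ and
$\gamma^n\|\bxi_n\|\leq 3^{-n}\|\bxi_0\|$. Since $A\bxi_n\leq\bxi_{n+1}$, we get
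from (\ref{r2})
\[\bxi_n^\top{\bf y}_n\leq\mu\|\bxi_n\|+\gamma\bxi_{n+1}^\top{\bf y}_{n+1}.\]
Multiply this inequality and (\ref{r3}) by $\gamma^n$ and sum each over $n$. As
${\bf y}_n$ is bounded, we obtain
\begin{equation}\label{gap}
\sum_{n\geq 0}\gamma^n\|{\bf x}_n\|\leq\bxi_0^\top{\bf y}_0
\leq\mu\sum_{n\geq 0}\gamma^n\|\bxi_n\|.
\end{equation}
Put ${\bf e}_n=\mu\bxi_n-{\bf x}_n$ and
$S=\sum_n\gamma^n\|{\bf e}_n\|<\infty$. By (\ref{r1}), we have
${\bf e}_0\leq{\bf 0}$ and ${\bf x}_n\geq(A{\bf x}_{n-1})_+$, so
$\|({\bf e}_n)_+\|\leq\|A\|\,\|{\bf e}_{n-1}\|$ for $n\geq 1$. By (\ref{gap}),
$\sum_n\gamma^n\one^\top{\bf e}_n\geq 0$. Therefore
\[S\leq 2\sum_{n\geq 0}\gamma^n\|({\bf e}_n)_+\|\leq 2\gamma\|A\|S
\leq\tfrac23S.\]
Thus ${\bf x}_n=\mu\bxi_n$ for all $n$, and a bounded solution must have $\mu=0$.
Then (\ref{r1})--(\ref{r3}) force all the variables and slacks to vanish.

To prove part (ii), let $D_n$ be the diagonal $0$--$1$ matrix selecting the
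positive entries of $\bxi_n$. The equations
\[{\bf y}_n=D_n\left(\one+\gamma A^\top{\bf y}_{n+1}\right)\qquad(n\geq 0)\]
have a solution with entries in $[0,2]$, since their right-hand sides define a
contraction of the set of such sequences. This solution satisfies
$\one+\gamma A^\top{\bf y}_n\geq{\bf 0}$ and
\[\bxi_n^\top{\bf y}_n=\|\bxi_n\|+\gamma\bxi_{n+1}^\top{\bf y}_{n+1}.\]
Hence (\ref{r1})--(\ref{r3}) hold with $\mu=m_n=1$, ${\bf x}_n=\bxi_n$ and
$\eta_n=\gamma\bxi_{n+1}^\top{\bf y}_{n+1}\leq\|\bxi_n\|$. All variables and
slacks with index $n$ are at most $C\Lambda_n$.
\end{proof}

\section{Chattering Formulation}

From now on $T=2$, and integrals without limits are over $[0,2]$. We first
construct a variant of Fuller's trajectory with rational parameters. Let
\[r=41,\qquad\beta=\frac{20}{21},\qquad\alpha_1=\frac{41}{21},\qquad
\alpha_0=\frac{287}{87},\]
and define
\[X(s)=\tfrac12\left[(s-\alpha_1)^2-(\alpha_0-\alpha_1)^2\right]
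\quad\mbox{for }1\leq s\leq r.\]
We have $\alpha_1-1=\beta$, $r-\alpha_1=r\beta$,
$\alpha_0-\alpha_1=r\beta/29$ and $1+r^2=2\cdot 29^2$. These identities give
$X(r)=-r^2X(1)$ and $X'(r)=-rX'(1)$. Therefore the rule
\begin{equation}\label{scale}
X(rs)=-r^2X(s)
\end{equation}
extends $X$ to a $C^1$ function on $[0,\infty)$, with $X(0)=X'(0)=0$ and
$|X''|=1$ a.e. In $[1,r]$, the only zeros of $X$ and $X'$ are $\alpha_0$ and
$\alpha_1$, respectively. Put
\[P(s)=\alpha_0^2X(s/\alpha_0),\quad
Q(s)=\int_0^st\,\mathrm{sgn}X'(t)\,dt,\quad
\lambda=\frac{P(r)}{Q(r)},\quad\psi=P-\lambda Q.\]
Then $P''=\mathrm{sgn}X$ a.e., and $P$, $Q$ and $\psi$ all obey the rule
(\ref{scale}).

\begin{Lem}\label{switch}
The number $\lambda$ is rational and positive, $\mathrm{sgn}\,\psi=-X''$ a.e.,
and $\int|\psi|^{-1/3}ds<\infty$.
\end{Lem}
\begin{proof}
Using $Q(1)=-Q(r)/r^2$ and $Q(r)-Q(1)=\frac12(r^2+1)-\alpha_1^2$, we find the
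rational numbers
\begin{align*}
Q(r)&=\frac{r^2}{2}\left(1-\frac{2\alpha_1^2}{r^2+1}\right)\in(836,837),\\
P(r)&=\tfrac12\left[(r-\alpha_0\alpha_1)^2
-\alpha_0^2(\alpha_0-\alpha_1)^2\right]\in(587,588).
\end{align*}
Thus $0<\lambda<3/4$. We have $\psi(1)=\psi(r)=0$. Since $\alpha_0\alpha_1<7$, we
also have
\[\psi'(r)=r-\alpha_0\alpha_1-\lambda r>0,\qquad\psi'(1)=-\psi'(r)/r<0.\]
On $(1,\alpha_1)$, $(\alpha_1,\alpha_0)$ and $(\alpha_0,r)$, the slopes of
$\psi'$ are $-1+\lambda$, $-1-\lambda$ and $1-\lambda$. Its only jump in $(1,r)$
is downward, at $\alpha_1$. Hence $\psi$ is concave on $[1,\alpha_0]$ and convex
on $[\alpha_0,r]$. It follows that $\psi<0$ on $(1,r)$, with simple zeros at the
ends. By (\ref{scale}), the sign is as claimed everywhere, and the integral of
$|\psi|^{-1/3}$ over $[r^{-n},r^{1-n}]$ is a finite constant times $r^{-n/3}$.
\end{proof}

Fix $E,F,{\bf b}$ as in Proposition~\ref{loop}. A {\em control} consists of
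scalar functions $u,v,d$ and vector functions ${\bf f}_0,{\bf f}_1\geq{\bf 0}$,
with the dimension of ${\bf Z}_n$, such that
\begin{gather*}
|u|\leq 1+\epsilon,\qquad
\|{\bf f}_i\|\leq u_i:=\tfrac12\left(1+\epsilon+(-1)^iu\right)\quad(i=0,1),\\
0\leq v\leq 1+\epsilon,\qquad 0\leq d\leq 1+\epsilon,\qquad d\leq\epsilon+Jv.
\end{gather*}
In the discretized case, these functions must be constant on each cell. Define
\begin{gather*}
y=X'(2)-Ju,\qquad x=X(2)-Jy,\qquad g_i=\beta(2-J1)+(-1)^iy,\\
{\bf R}_0=J\left(E{\bf f}_0-r^{-1}F{\bf f}_1-v{\bf b}\right),\qquad
{\bf R}_1=J\left(E{\bf f}_1-r^{-1}F{\bf f}_0\right).
\end{gather*}
We shall maximize $\Psi=\Gamma-\Phi-\Pi$ over all controls, where
\begin{align*}
\Gamma(v,d)&=\int\left[d-Jd-\tfrac12v
+\tfrac12\min\{\epsilon J1,Jd\}\right]dt,\\
\Phi(u)&=\int\left[|x|+\lambda J|y|+J^8(-g_0)_++J^8(-g_1)_+\right]dt,\\
\Pi&=\sum_{i=0}^1\int J^8\left(|{\bf R}_i|_\infty-(g_i)_+\right)_+dt.
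\end{align*}
The cost $\Phi$ makes $u$ chatter, and the penalty $\Pi\geq 0$ enforces
(\ref{rec}). The profit $\Gamma$ comes from an investment $v$ that at best breaks
even in the original problem, but is slightly profitable in its approximations.

\begin{Pro}\label{embed}
There is a regular problem with first variable $z_1=v$ for which the following
statements hold.
\begin{enumerate}
\item[{\em (i)}] Its size depends only on that of $E$, and it is rational when
$E,F,{\bf b}$ are.
\item[{\em (ii)}] The optimal value of $(\mathrm{CLP}_\epsilon)$ or
$(\mathrm{LP}^{(N)})$ is $\max\Psi$ plus a constant, and the first component of
any optimal solution is the component $v$ of a control maximizing $\Psi$. If
$\frac12\int v\,dt$ is subtracted from both objectives, this remains true with
the same constant.
\item[{\em (iii)}] If $\Psi$ has a unique maximizer for $h=\epsilon=0$, then
$(\mathrm{CLP})$ has a unique optimal solution.
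\end{enumerate}
\end{Pro}
\begin{proof}
Take the nonnegative {\em basic variables} $v,v',d,d',e_0,e_1,Y_0,Y_1,o$ and the
entries of ${\bf f}_0,{\bf f}_1$. With the abbreviation
$u_i=e_i+\one^\top{\bf f}_i$, impose $d\leq Jv$ and
\begin{equation}\label{basic}
v+v'\leq 1,\quad d+d'\leq 1,\quad u_0+u_1\leq 1,\quad Y_i\leq Ju_i,\quad
o\leq 0.
\end{equation}
Here and below, the perturbed problem adds $\epsilon$ to every right-hand side.
Let $\Sigma$ be the sum of the basic variables.

The choices that give equality throughout (\ref{basic}) correspond bijectively to
the controls, by $u=u_0-u_1$. For these choices, $\Sigma$ is a function
independent of the control, and
\[J1=J(v+v'-o),\qquad\epsilon J1=Jo,\qquad J^2u=J(Y_0-Y_1).\]
Hence $x$, $y$, $g_i$, $Jd$, $\epsilon J1$ and the entries $R_{ij}$ of
${\bf R}_i$ can all be written as forms $\ell=\ell_0+\sum_z\ell_zJz$. Here $z$
ranges over the basic variables, and the coefficients do not depend on $\epsilon$
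or ${\cal P}$.

For $R\geq 0$, we have $(-g)_++(R-g_+)_+=(R-g)_+$. Therefore $\Psi$ is the
integral of $d-v/2$ plus the following six terms:
\begin{gather*}
-Jd,\qquad\min\{\tfrac12\epsilon J1,\tfrac12Jd\},\qquad\min\{x,-x\},\qquad
J\min\{\lambda y,-\lambda y\},\\
J^8\min_j\min\{0,\ g_i-R_{ij},\ g_i+R_{ij}\}\qquad(i=0,1).
\end{gather*}
Each term is $J^n\min_{\ell\in{\cal L}}\ell$ for a finite set ${\cal L}$ of
forms. Let $H=C_1(1+J\Sigma)$, where the integer $C_1$ exceeds the absolute
values of all their coefficients. For each term, introduce nonnegative variables
$\chi_0,\ldots,\chi_n$ with the constraints
\[\chi_0\leq H+\ell\quad(\ell\in{\cal L}),\qquad
\chi_k\leq J\chi_{k-1}\quad(1\leq k\leq n).\]
The objective is the integral of $d-v/2+\Sigma$ plus the six last variables
$\chi_n$. All coefficients in the constraints are nonnegative, and every variable
occurs on a left-hand side. Thus the problem is regular, and part (i) holds.

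Given a feasible solution, raise $v',d',e_0,o$, then $Y_0,Y_1$, and then the
$\chi_k$ in order, to the largest values allowed. This preserves feasibility,
leaves $v$ unchanged and does not decrease the objective. Afterwards
(\ref{basic}) holds with equality, and each $\chi_n$ differs from
$J^n\min_{\ell\in{\cal L}}\ell$ by a function independent of the control. The
objective is then $\Psi$ plus a constant. Every control arises from exactly one
such raised solution, which proves part (ii).

Let $h=\epsilon=0$. If a basic variable is raised on a set of positive measure,
then $\int\Sigma\,dt$ increases. If $\chi_k$ is raised by a nonzero function
$\phi\geq 0$, then $\int\chi_ndt$ increases by at least
$\int I^{n-k}\phi\,dt>0$. So every optimal solution is already raised and is
determined by its control. This proves part (iii).
\end{proof}

Let $\tau_n=2-r^{-n}$ for $n\geq 0$, and divide $[0,2)$ into the periods
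$\Delta_0=[0,1)$ and $\Delta_n=[\tau_{n-1},\tau_n)$. The length of $\Delta_n$ is
between $r^{-n}$ and $r^{1-n}$. Put $u^*(t)=X''(2-t)$, which equals $(-1)^n$ on
$\Delta_n$. For $J=I$ and $u=u^*$, we have $x(t)=X(2-t)$ and $y(t)=X'(2-t)$, and
$g_i$ becomes
\[g_i^*(t)=\beta(2-t)+(-1)^iX'(2-t).\]
Since $X'(r^{-n})=-(-1)^n\beta r^{-n}$ for every integer $n$, the function
$g_i^*$ is nonnegative and affine on each period, and
\begin{equation}\label{gate}
g_i^*(\tau_n)=0\mbox{ if }n\equiv i,\qquad
g_i^*(\tau_n)=2\beta r^{-n}\mbox{ if }n\not\equiv i.
\end{equation}
All congruences are modulo $2$. We write $\Phi_0$ for $\Phi$ with $J=I$.

\begin{Lem}\label{growth}
If $|u|\leq 1$, then
$\left(\int|u-u^*|dt\right)^4\leq C\left(\Phi_0(u)-\Phi_0(u^*)\right)$.
\end{Lem}
\begin{proof}
Let $U(s)=x(2-s)-X(s)$. Then $U(2)=U'(2)=0$ and $U''(s)=(u-u^*)(2-s)$. The terms
of $\Phi_0$ containing $g_i$ are nonnegative and vanish at $u^*$. By convexity of
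the absolute value, integration by parts and Lemma~\ref{switch},
\[\Phi_0(u)-\Phi_0(u^*)\geq\int\left(P''U+\lambda Q'U'\right)ds
=\int\psi U''ds=\int|\psi||U''|ds.\]
The boundary terms at $0$ vanish because $P(0)=P'(0)=Q(0)=0$. Since
$|U''|\leq 2$, H\"older's inequality gives
\[\int|U''|ds\leq\left(\int|\psi||U''|ds\right)^{1/4}
\left(2\int|\psi|^{-1/3}ds\right)^{3/4},\]
and the last integral is finite.
\end{proof}

\begin{Pro}\label{unique}
The problem of Proposition~\ref{embed} has a unique optimal solution
${\bf z}^*$, and $z_1^*=0$.
\end{Pro}
\begin{proof}
Let $h=\epsilon=0$. Since $0\leq d\leq Iv$, we have
\[\Gamma=\int\left[(t-1)d-\tfrac12v\right]dt
\leq\int\left[(t-1)_+Iv-\tfrac12v\right]dt
=-\tfrac12\int(t-1)_+^2v\,dt.\]
With Lemma~\ref{growth}, this gives $\Psi\leq-\Phi_0(u^*)$. Equality holds when
$u=u^*$ and the rest of the control is zero.

Conversely, a maximizer has $u=u^*$, $v=0$ on $(1,2)$ and $\Pi=0$. The first
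condition makes ${\bf f}_i$ vanish on $\Delta_n$ unless $n\equiv i$. The last
gives $|{\bf R}_i|_\infty\leq g_i^*$ everywhere, by continuity. Put
\[\mu=\int v\,dt,\qquad
{\bf Z}_n=r^n\int_{\Delta_n}{\bf f}_i\,dt\quad(i\equiv n).\]
With ${\bf Z}_{-1}={\bf 0}$ and $\iota_j$ as in Section 3, (\ref{gate}) shows
that, for $n\equiv i$,
\[{\bf 0}={\bf R}_i(\tau_n)=\sum_{0\leq j\leq n,\ j\equiv i}r^{-j}
\left(E{\bf Z}_j-F{\bf Z}_{j-1}-\iota_j\mu{\bf b}\right).\]
Hence (\ref{rec}) holds. Since $\|{\bf Z}_n\|\leq r$, part (i) of
Proposition~\ref{loop} gives $\mu=0$ and ${\bf Z}_n={\bf 0}$. By nonnegativity,
$v$, ${\bf f}_0$ and ${\bf f}_1$ vanish, and so does $d\leq Iv$. Part (iii) of
Proposition~\ref{embed} now applies.
\end{proof}

\section{Discretized and Perturbed Problems}

In this section we consider a problem of level $N$. Thus either a partition
satisfying (\ref{mesh}) is given, or $1/N\leq\epsilon\leq 2/N$. We first compute
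the profit of an investment.

\begin{Lem}\label{gain}
Given a control, let $\mu=\int v\,dt$.
\begin{enumerate}
\item[{\em (i)}] In the discretized case, $\Gamma\leq G(\mu):=\gamma_{\cal P}\mu$,
where $\gamma_{\cal P}$ depends only on ${\cal P}$ and
$1/(2N)\leq\gamma_{\cal P}\leq 2h$.
\item[{\em (ii)}] In the perturbed case,
\[\Gamma\leq G(\mu):=\frac{5\epsilon}{4}-\frac{\epsilon^2}{4(2\mu+\epsilon)}.\]
\end{enumerate}
In both cases, if $v$ vanishes outside $[0,3/4]$ and $2\epsilon\leq\mu\leq 1$,
then $d$ can be chosen so that $\Gamma=G(\mu)$.
\end{Lem}
\begin{proof}
We have $\int(d-Jd)dt=\int(\overline{t}-1)d\,dt$ and $0\leq d\leq\mu+\epsilon$.
This gives the inequality in part (i), with
\[\gamma_{\cal P}=\int(\overline{t}-1)_+dt-\tfrac12
=\int\left[(\overline{t}-1)_+-(t-1)_+\right]dt\leq 2h.\]
The partition cuts $[1,2]$ into at most $N$ pieces. The integral over $[1,2]$ is
half the sum of their squared lengths, so $\gamma_{\cal P}\geq 1/(2N)$. Under the
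additional assumptions, equality is attained by taking $d=\mu$ where
$\overline{t}>1$ and $d=0$ elsewhere.

To prove part (ii), let $\theta=\epsilon/(2\mu+\epsilon)\leq 1$. Bound
$\min\{\epsilon t,Id\}$ by $Id$ for $t\leq 1+\theta$, and by $\epsilon t$
afterwards. Then
\[\Gamma\leq\int\left[t-1+\tfrac12(1+\theta-t)_+\right]d\,dt-\frac{\mu}{2}
+\frac{\epsilon}{4}\left(3-2\theta-\theta^2\right).\]
The square bracket is positive exactly for $t>1-\theta$, and its positive part
has integral $(1+\theta^2)/2$. Therefore
\[\Gamma\leq\frac{5\epsilon}{4}+\frac{(2\mu+\epsilon)\theta^2}{4}
-\frac{\epsilon\theta}{2}=G(\mu).\]
Under the additional assumptions, $\theta\leq 1/5$, so we may take
$d=\mu+\epsilon$ for $t>1-\theta$ and $d=0$ elsewhere. The convex function
$Id-\epsilon t$ then vanishes at $0$ and $1+\theta$. Hence both estimates are
equalities.
\end{proof}

Next we show that a slowly decreasing amount can be invested with a negligible
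penalty. Let $\widehat{u}$ minimize $\Phi$ over the allowed functions $u$. It
exists because $\Phi$ is convex and continuous on a weakly compact convex subset
of $L^2$.

\begin{Pro}\label{test}
There is a constant $\theta>0$ with the following property. For all sufficiently
large $N$, every problem of level $N$ has a control with $u=\widehat{u}$ such
that $v$ vanishes outside $[0,3/4]$,
\[\int v\,dt=\mu_N:=\theta/\Lambda_N\qquad\mbox{and}\qquad\Pi\leq C/N^2.\]
\end{Pro}
\begin{proof}
By (\ref{J}), we have $|\Phi-\Phi_0|\leq Ch$ on functions bounded by $3$, and
averaging over cells does not change $\Phi$. Thus
$\Phi(\widehat{u})\leq\Phi_0(u^*)+C/N$, and consequently
$\Phi_0(\widehat{u}/(1+\epsilon))\leq\Phi_0(u^*)+C/N$. Let $\widehat{u}_i$ and
$\widehat{g}_i$ be the functions $u_i$ and $g_i$ belonging to $\widehat{u}$.
Lemma~\ref{growth} gives
\begin{equation}\label{close}
\int|\widehat{u}-u^*|dt\leq CN^{-1/4},\qquad
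|\widehat{g}_i-g_i^*|\leq CN^{-1/4}.
\end{equation}

Define the integer $L$ by $r^{-L-1}<N^{-1/5}\leq r^{-L}$. For large $N$, we have
$1\leq L<N$, and the errors in (\ref{close}) are $o(r^{-L})$. For
$0\leq n\leq L$, let $\Delta_n'$ be the middle half of $\Delta_n$. In the
discretized case, shrink it to the union of the cells it contains. For
$i\equiv n$,
\[\int_{\Delta_n'}\widehat{u}_i\,dt\geq\tfrac12r^{-n}-2h-CN^{-1/4}
\geq\tfrac14r^{-n}.\]
Let $\phi_n$ be zero outside $\Delta_n'$ and proportional to $\widehat{u}_i$ on
$\Delta_n'$, with integral $1$. Then $\phi_n\leq 4r^n\widehat{u}_i$. Put
$\phi_{L+1}=0$.

Take ${\bf Z}_n$ from part (ii) of Proposition~\ref{loop}. Choose $\theta$,
independently of $N$, so that
\[\mu_N\max\left\{4,\ 4\|{\bf Z}_n\|,\ \|E{\bf Z}_n\|\right\}\leq 1
\quad\mbox{for }n\leq N.\]
Then
\[u=\widehat{u},\qquad v=\mu_N\phi_0,\qquad d=0,\qquad
{\bf f}_i=\mu_N\sum_{0\leq n\leq L,\ n\equiv i}r^{-n}\phi_n{\bf Z}_n\]
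is a control, and $v$ has the required support and integral. By (\ref{rec}),
\[{\bf R}_i=\mu_N\sum_{1\leq n\leq L+1,\ n\equiv i}r^{-n}
\left(J\phi_n-J\phi_{n-1}\right)E{\bf Z}_n.\]
The entries of the $n$th term, including the factor $\mu_N$, are at most $r^{-n}$
in absolute value.

For $n\leq L$, this term is supported in the last three quarters of
$\Delta_{n-1}$ and the first three quarters of $\Delta_n$. On that set,
(\ref{gate}) gives $g_i^*\geq\frac12\beta r^{1-n}\geq 2r^{-n}$, and hence
$\widehat{g}_i\geq r^{-n}$. The term with $n=L+1$ is supported in
$[\tau_{L-1},2]$. The supports of the terms of each ${\bf R}_i$ are disjoint, so
only this last term contributes to $\Pi$. For $\phi\geq 0$, (\ref{J}) gives
$\int J^8\phi\,dt\leq\int(2-t)^8\phi\,dt$. Therefore
\[\Pi\leq r^{-L}\int_{\tau_{L-1}}^2(2-t)^8dt\leq Cr^{-10L}\leq C/N^2.\qedhere\]
\end{proof}

\section{Slow Convergence Theorem}

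The following lemma transfers examples from the primal problem to the dual
problem.

\begin{Lem}\label{transpose}
Given a regular problem, there is a second regular problem, with $p+1$ variables
and $p+q+1$ constraints, which is rational if the first is and has the following
properties.
\begin{enumerate}
\item[{\em (i)}] After the reflection $t\mapsto T-t$, the first $q$ components of
any optimal solution of its dual form an optimal solution of the first primal
problem. The same holds for the discretized problems, with the partition
reflected.
\item[{\em (ii)}] If the first primal problem has a unique optimal solution, then
so does the second dual problem.
\end{enumerate}
\end{Lem}
\begin{proof}
Take $\nu$, $\rho$ and ${\bf w}$ from Lemma~\ref{trunc}. We write the second
problem in reflected time, so that $J^*$ replaces $J$. It maximizes the integral
of ${\bf c}^\top{\bf x}+\eta$ over ${\bf x}\geq{\bf 0}$ and $\eta\geq 0$, subject
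to
\begin{gather*}
B^\top{\bf x}\leq(\nu B^\top\one-{\bf a})
+(\nu B^\top\one-K^\top\one)J^*\eta+K^\top J^*{\bf x},\\
{\bf x}\leq\nu(1+J^*\eta)\one,\qquad\eta\leq\nu(1+J^*\eta).
\end{gather*}
It is regular by the choice of $\nu$. Every feasible $\eta$ is at most $\rho$, by
Gronwall's lemma or by induction over the cells, and may be raised to $\rho$. For
$\eta=\rho$, the first two constraints say that $\rho\one-{\bf x}$ is feasible
for the first dual problem. Hence $({\bf x},\eta)=(\rho\one-{\bf w},\rho)$ is
optimal, and all its components are positive.

Let $({\bf z},{\bf z}',z'')$ be an optimal solution of the second dual problem,
with blocks corresponding to the three constraints. Strong duality gives the
complementary slackness conditions
\begin{gather*}
B{\bf z}+{\bf z}'={\bf c}+KJ{\bf z},\\
z''=1+(\nu B^\top\one-K^\top\one)^\top J{\bf z}+\nu\one^\top J{\bf z}'
+\nu Jz'',\\
{\bf z}^\top\left(B^\top{\bf w}-{\bf a}-K^\top J^*{\bf w}\right)=0,\qquad
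{\bf w}^\top{\bf z}'=0.
\end{gather*}
Thus ${\bf z}$ is feasible for the first primal problem and complementary to
${\bf w}$, so it is optimal. The first two equations determine ${\bf z}'$ and
$z''$ from ${\bf z}$, which proves part (ii).
\end{proof}

We can now show that part (ii) of Theorem~\ref{upper} cannot be improved, for
real or for rational coefficients.

\begin{Thm}\label{main}
{\em (Slow Convergence Theorem)}
There is an absolute constant $n_0$ with the following property. Given any rate
$\omega$, each of the following statements holds for some regular problem with
constant coefficients, $T=2$ and $p,q\leq n_0$.
\begin{enumerate}
\item[{\em (i)}] The problem $(\mathrm{CLP})$ has a unique optimal solution
${\bf z}^*$, and $z_1^*=0$. For each $\kappa$ and all sufficiently large $N$,
every approximate solution ${\bf z}$ of level $N$ satisfies
\[\|{\bf z}-{\bf z}^*\|_w\geq\int_0^Tz_1(t)dt\geq\omega(N).\]
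\item[{\em (ii)}] The problem $(\mathrm{DCLP})$ has a unique optimal solution
${\bf w}^*$, and $w_1^*=0$. For each $\kappa$ and all sufficiently large $N$,
every optimal solution ${\bf w}$ of $(\mathrm{DLP}^{(N)})$, on any partition
satisfying $(\ref{mesh})$, has $\int_0^Tw_1(t)dt\geq\omega(N)$.
\item[{\em (iii)}] There is no constant $\alpha$ such that
\[M_N=M+\frac{\alpha}{N}+O\left(\frac{\omega(N)}{N}\right),\]
even if $N$ is restricted to powers of $2$.
\end{enumerate}
If $\omega$ is computable, then the three problems can be taken rational.
\end{Thm}
\begin{proof}
Replacing $\omega(N)$ by $\max\{\omega(N),1/N\}$, we may assume that
$\omega(N)\geq 1/N$. Apply Lemma~\ref{machine} and Propositions~\ref{loop} and
\ref{embed} in turn. The resulting problem has bounded size and is rational when
$\omega$ is computable. By Proposition~\ref{unique}, it has a unique optimal
solution, with $z_1^*=0$. The numbers $\mu_N$ of Proposition~\ref{test} satisfy
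\begin{equation}\label{mu}
\mu_N\to 0,\qquad\mu_N/\omega(N)\to\infty,\qquad N\mu_N\to\infty.
\end{equation}

To prove part (i), let ${\bf z}$ be an approximate solution of level $N$, and put
$\mu=\int z_1dt$. For large $N$, we have $2\epsilon\leq\mu_N\leq 1$. In the
control of Proposition~\ref{test}, we can therefore choose $d$ so that
$\Gamma=G(\mu_N)$. This does not change $\Phi$ or $\Pi$. On the other hand, $z_1$
belongs to a control maximizing $\Psi$, for which $\Gamma\leq G(\mu)$,
$\Phi\geq\min\Phi$ and $\Pi\geq 0$. Hence
\begin{equation}\label{compare}
G(\mu_N)-C/N^2\leq\max\Psi+\min\Phi\leq G(\mu).
\end{equation}
In the discretized case, $\gamma_{\cal P}\geq 1/(2N)$ gives
$\mu\geq\mu_N-2C/N$. In the perturbed case, $\epsilon\geq 1/N$ gives
\[\frac{1}{2\mu+\epsilon}\leq\frac{1}{2\mu_N}+4C,\quad\mbox{so that}\quad
\mu\geq\frac{\mu_N}{1+8C\mu_N}-\frac1N.\]
In both cases, (\ref{mu}) shows that $\mu\geq\mu_N/2\geq\omega(N)$ for large $N$.

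Part (ii) follows from part (i) and Lemma~\ref{transpose}, since reflection
preserves both (\ref{mesh}) and integrals over $[0,T]$.

To prove part (iii), form another problem by subtracting $\frac12\int z_1dt$ from
the objective. Its optimal value is still $M$, because $z_1^*=0$. Let $M_N'$ be
its discretized value on equal cells. For large $N$, we have
$\gamma_{\cal P}<1/2$, so the maximum of $\Psi-\frac12\int v\,dt$ is $-\min\Phi$.
By part (ii) of Proposition~\ref{embed}, the middle expression in
(\ref{compare}) is $M_N-M_N'$. Therefore
\[\frac{\mu_N}{2}-\frac{C}{N}\leq N(M_N-M_N')\leq 4\mu.\]
The right-hand side tends to zero by Theorem~\ref{upper}. If both problems had
expansions as in part (iii), their constants $\alpha$ would thus be equal. Then
$N(M_N-M_N')=O(\omega(N))$, which contradicts (\ref{mu}). Hence at least one of
the two problems has no such expansion.
\end{proof}

The first of the following consequences does not refer to any discretization. It
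limits every method that certifies a feasible solution only through its duality
gap.

\begin{Cor}
The following statements hold.
\begin{enumerate}
\item[{\em (i)}] Let $\varphi:[0,\infty)\to[0,\infty)$ be nondecreasing with
$\varphi(0+)=0$. There is a regular problem with a unique optimal solution
${\bf z}^*$ for which no constant $C$ gives
\[\|{\bf z}-{\bf z}^*\|_w\leq
C\varphi\left(M-\int_0^T{\bf a}^\top{\bf z}\,dt\right)\]
for all feasible ${\bf z}$. One rational problem serves for all the functions
$\varphi(s)=s^\theta$ with $\theta>0$.
\item[{\em (ii)}] There is a rational regular problem for which the error
$2M_{2N}-M_N-M$ of Richardson extrapolation is not $O(N^{-1-\theta})$ for any
$\theta>0$.
\end{enumerate}
\end{Cor}
\begin{proof}
By Theorem~\ref{upper}, the optimal solutions of $(\mathrm{LP}^{(N)})$ are
feasible for (CLP) and lose at most $N^{-1/2}$ in objective value for large $N$.
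For part (i), apply Theorem~\ref{main}(i) with
$\omega(N)=\varphi(N^{-1/2})^{1/2}+1/N$. For the rational example, use the
computable rate $\omega(N)=1/\lceil\log_2(N+1)\rceil$.

For part (ii), apply Theorem~\ref{main}(iii) with the latter rate, and put
$e_N=N(M_N-M)$. An extrapolation error $O(N^{-1-\theta})$ would give
$e_{2N}-e_N=O(N^{-\theta})$. Summing along the powers of $2$ would give
$e_N=\alpha+O(N^{-\theta})$ there for some $\alpha$, which is excluded.
\end{proof}

\begin{thebibliography}{99}
\bibitem{alt12} W. Alt, R. Baier, M. Gerdts and F. Lempio, Error bounds for Euler
approximation of linear-quadratic control problems with bang-bang solutions,
{\em Numer. Algebra Control Optim.} 2 (2012), 547--570.
\bibitem{alt18} W. Alt, U. Felgenhauer and M. Seydenschwanz, Euler discretization
for a class of nonlinear optimal control problems with control appearing
linearly, {\em Comput. Optim. Appl.} 69 (2018), 825--856.
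\bibitem{bol} M. Boldrin and L. Montrucchio, On the indeterminacy of capital
accumulation paths, {\em J. Econom. Theory} 40 (1986), 26--39.
\bibitem{bui} R. N. Buie and J. Abrham, Numerical solutions to continuous linear
programming problems, {\em Z. Oper. Res.} 17 (1973), 107--117.
\bibitem{fel} U. Felgenhauer, Discretization of semilinear bang-singular-bang
control problems, {\em Comput. Optim. Appl.} 64 (2016), 295--326.
\bibitem{ful} A. T. Fuller, Study of an optimum non-linear control system,
{\em J. Electronics and Control} 15 (1963), 63--71.
\bibitem{gri} R. C. Grinold, Continuous programming part one: linear objectives,
{\em J. Math. Anal. Appl.} 28 (1969), 32--51.
\bibitem{hof} A. J. Hoffman, On approximate solutions of systems of linear
inequalities, {\em J. Res. Nat. Bur. Standards} 49 (1952), 263--265.
\bibitem{koh} U. Kohlenbach, {\em Applied Proof Theory: Proof Interpretations and
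their Use in Mathematics}, Springer, 2008.
\bibitem{koi} P. Koiran, M. Cosnard and M. Garzon, Computability with
low-dimensional dynamical systems, {\em Theoret. Comput. Sci.} 132 (1994),
113--128.
\bibitem{lev} N. Levinson, A class of continuous linear programming problems,
{\em J. Math. Anal. Appl.} 16 (1966), 73--83.
\bibitem{mar} C. Marchal, Chattering arcs and chattering controls,
{\em J. Optim. Theory Appl.} 11 (1973), 441--468.
\bibitem{min} M. L. Minsky, {\em Computation: Finite and Infinite Machines},
Prentice-Hall, 1967.
\bibitem{sch} M. Schechter, Duality in continuous linear programming,
{\em J. Math. Anal. Appl.} 37 (1972), 130--141.
\bibitem{shi} E. Shindin and G. Weiss, Structure of solutions for continuous
linear programs with constant coefficients, arXiv:1403.2186.
\bibitem{sie} H. T. Siegelmann and E. D. Sontag, Analog computation via neural
networks, {\em Theoret. Comput. Sci.} 131 (1994), 331--360.
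\bibitem{tyn} W. F. Tyndall, A duality theorem for a class of continuous linear
programming problems, {\em J. Soc. Indust. Appl. Math.} 13 (1965), 644--666.
\bibitem{wu14} H.-C. Wu, Strong duality theorem for continuous-time linear
programming problems, arXiv:1405.2190.
\bibitem{wu16} H.-C. Wu, Solving continuous-time linear programming problems
based on the piecewise continuous functions, {\em Numer. Funct. Anal. Optim.} 37
(2016), 1168--1201.
\bibitem{zel} M. I. Zelikin and V. F. Borisov, {\em Theory of Chattering
Control}, Birkh\"auser, 1994.
\end{thebibliography}
\end{document}
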